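# FULL SCENARIO SWEEPS ARE NEARLY OPTIMAL FOR DETERMINISTIC, HIGH-ACCURACY, BLACK-BOX DECOMPOSITION OF TWO-STAGE CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Outer approximation methods for two-stage programs solve every scenario subproblem in every iteration. We show that, in the worst case and at high accuracy, no deterministic method that treats the scenarios as black boxes can do much less work. Consider $N\ge2$ scenarios with convex 1-Lipschitz recourse on the unit ball of $\mathbf R^d$, with $d$ sufficiently large. For $\epsilon\le(Nd)^{-40}$, the number of scenario solves needed to reach accuracy $\epsilon$ is $Nd\ln(1/\epsilon)$, up to a factor $O(\ln d\cdot\ln(Nd))$. The lower bound covers Benders, Lagrangian and proximal subproblems, and joint subproblems containing up to half of the scenarios. For convex quadratic recourse with unrestricted coefficients, $\Theta(Nd)$ solves are necessary and sufficient to halve the initial optimality gap. With polynomial conditioning, $\Omega(Nd/\ln d)$ solves are still necessary. The same two lower bounds hold for simple linear recourse, with unrestricted and polynomially bounded coefficients respectively.

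## 1 INTRODUCTION

Phan and Ghosh (2011) model economic dispatch under wind uncertainty as a two-stage program whose scenarios are non-convex optimal power flow (OPF) problems. Assuming a zero duality gap of the kind studied by Lavaei and Low (2010), they show that each recourse function is convex and that one OPF solve gives its value and a subgradient. Their convergence proof uses only this information and a bound on the subgradients. Their two algorithms differ in how they store cuts, but each iteration of either performs a full *sweep*, solving every scenario once.

With $N$ scenarios and $d$ first-stage variables in a convex set, $O(d\ln(1/\epsilon))$ well-placed sweeps give accuracy $\epsilon$ (Levin 1965, Newman 1965). The total work is then proportional to $Nd$. Many alternatives to the sweeps of the L-shaped method (Van Slyke and Wets 1969, Birge and Louveaux 1988) have been designed. One can proceed asynchronously (Linderoth and Wright 2003), interrupt a sweep (Blanchot et al. 2023), keep some scenarios in the master (Crainic et al. 2021), or solve proximal subproblems (Rockafellar and Wets 1991). We ask whether any deterministic combination of such devices can avoid the product $Nd$.

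Earlier lower bounds do not settle this. A single function needs $\Omega(d\ln(1/\epsilon))$ subgradient evaluations (Nemirovski and Yudin 1983). Dong et al. (2022) improve on full sweeps when each summand involves few coordinates, and their lower bound adds up single-function bounds on disjoint coordinates. Agarwal and Bottou (2015) and Woodworth and Srebro (2016) prove deterministic bounds that grow linearly in $N$. Their dimension is at least of the order of the total number of evaluations, so these bounds are $O(d)$. Arjevani and Shamir (2017) work in lower dimension but restrict how iterates are formed. The closest product bound is that of Vempala, Wang, and Woodruff (2020), on the bits that deterministic protocols exchange to solve distributed linear systems exactly. It does not address approximate solutions or real-valued oracles.

In this paper we prove that the product is unavoidable, up to logarithms. For $N\ge2$ and large $d$, our results are the following.

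- For convex quadratic or simple linear recourse, a deterministic black-box method needs $\Omega(Nd)$ solves to halve the initial optimality gap. This is tight for quadratics. With coefficients and conditioning polynomial in $d$, independently of $N$, it needs $\Omega(Nd/\ln d)$ solves (Theorem 1).
- For convex 1-Lipschitz recourse on the unit ball and $\epsilon\le(Nd)^{-40}$, full sweeps with one aggregated cut each are optimal among deterministic black-box methods, up to a factor $O(\ln d\cdot\ln(Nd))$ (Theorem 2).
- Determinism cannot be dropped from Theorem 1. A randomized method handles its linear instances with bounded coefficients in $N+O(d^2\ln d)$ solves (Proposition 1).

Following Woodworth and Srebro (2016), we build a chain of linear forms in rounds and assign new links to scenarios that have not yet been examined in the relevant direction. The new difficulty is that the trial points may span $\mathbf R^d$ early in the first sweep, so a link cannot be orthogonal to all of them. We discard only the directions that many scenarios share, and split each link among a few scenarios. The well-conditioned construction uses two standard tools: a log-determinant potential and Kaczmarz's projection method (see Strohmer and Vershynin 2009).

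Section 2 defines the model and reduces it to a game. Section 3 gives two strategies for the adversary. Section 4 derives the complexity bounds, and Section 5 concludes.

## 2 MODEL DESCRIPTION

Let $B$ be the closed Euclidean unit ball of $\mathbf R^d$. We consider

$$
\min_{x\in B}\ \Psi(x)=f(x)+\sum_{s=1}^N p_s\,\omega_s(x). \tag{M}
$$

The first-stage cost $f$ and the probabilities $p_s$ are known. The recourse functions $\omega_s:B\to\mathbf R$ are convex, Lipschitz and unknown. Write $\operatorname{gap}(x)=\Psi(x)-\min_B\Psi$. All our hard instances have $f=0$ and $p_s=1/N$. Throughout, $N\ge2$ and $d\ge25000$. We have not optimized any constants.

A method learns about the recourse through *calls*. A call specifies a nonempty set $A$ of at most $N/2$ scenarios. It also specifies a lower semicontinuous function $\varphi$ of variables $(y_s,t_s)_{s\in A}$, with values in $\mathbf R\cup\{+\infty\}$, that is nondecreasing in each $t_s$. The answer is a global minimizer of

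$$
\min_{y_s\in B,\ s\in A}\ \varphi\big((y_s,\omega_s(y_s))_{s\in A}\big), \tag{S}
$$

together with the value $\omega_s(y_s)$ and a subgradient $\pi_s\in\partial\omega_s(y_s)$ for each $s\in A$. The call counts as $|A|$ *solves*.

For a single scenario, the indicator function of a trial point gives the Benders subproblem used by Phan and Ghosh. The choice $\varphi=t+\langle c,y\rangle$ gives a Lagrangian subproblem, and adding a quadratic term gives the subproblem of progressive hedging. Larger sets $A$ allow extensive forms over groups of scenarios. The model excludes methods that read the scenario data or exploit known structure shared between scenarios.

A *deterministic method with budget $K$* chooses each call as a function of the previous answers, makes at most $K$ solves, and outputs a point $\hat x\in B$. Its other computation is unrestricted. It must succeed whichever valid answers it receives.

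Our lower bounds use one feature of calls.

**Property 1** Suppose each $\omega_s$ is replaced by a convex $\omega_s'\ge\omega_s$ with $\omega_s'(y_s)=\omega_s(y_s)$ for $s\in A$. Then the answer to (S) remains valid.

Indeed, the objective of (S) is unchanged at the reported point and decreases nowhere. Also, $\omega_s'(x)\ge\omega_s(x)\ge\omega'_s(y_s)+\langle\pi_s,x-y_s\rangle$. We could further require the $\pi_s$ to be Lagrange multipliers of the call whenever these exist, since that condition involves only $\varphi$ and the reported data.

This suggests a game. An adversary announces initial functions $\omega_1,\dots,\omega_N$. In each *round*, an opponent names at most $N/2$ pairs $(s,y)$ with $y\in B$, and we say that $y$ is *pinned* for $s$. The adversary may then increase the functions. It must keep them convex and Lipschitz, and must leave each $\omega_s$ unchanged at all points pinned for $s$ so far.

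**Lemma 1** Fix an adversary strategy for $T$ rounds and a deterministic method with budget $K\le N(T-4)/4$. There is a play of the game whose final instance admits a valid run of the method in which the output is pinned for every scenario.

*Proof.* Run the method, answer each call from the current functions, and pin the reported points. If the next call would bring the current round above $N/2$ solves, close the round and let the adversary move before answering.

Any two consecutive rounds contain more than $N/2$ solves, so the method uses at most $4K/N+1\le T-3$ rounds. Since $3\lfloor N/2\rfloor\ge N$, three further rounds pin $\hat x$ for every scenario. Leave any remaining rounds empty. By Property 1, all answers given are valid for the final instance. □

## 3 ADVERSARY ALGORITHMS

Let $U_s$ be the linear span of the points pinned for $s$. The adversary keeps a list $W_s$ of vectors for each scenario, initially empty, and $W$ denotes their concatenation. It appends a vector $a$ to $W_s$ only when $a$ is orthogonal to the current $U_s$. Adding $|\langle a,x\rangle|$, or a positive multiple of $\langle a,x\rangle^2$, to $\omega_s$ is then a legal move.

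Let $e_1$ be the first coordinate vector and put $\eta=d^{-1/2}$. The adversary aims to keep the system

$$
x_1=\eta,\qquad \langle a,x\rangle=0\quad(a\in W),\qquad \|x\|\le 1/4 \tag{1}
$$

solvable, while every point pinned for all scenarios violates it.

In a game of $T$ rounds, call a scenario *light* if it has received at most $4T$ pins so far. There are at most $TN/2$ pins in total, so fewer than $N/8$ scenarios are not light. For a subspace $E$, let $\Pi_E$ be the orthogonal projector onto $E$.

The first strategy does not control the size of its vectors.

**ADVERSARY ALGORITHM 1**

1. Set $E=\mathbf R^d$ and $x^*=\eta e_1$. At all times, let $u=e_1-\sum_{a\in W}a$.
2. After the pins of each round:
   - (a) Set $E_{\rm old}=E$. While some nonzero $e\in E$ lies in $\Pi_EU_s$ for more than $N/4$ scenarios, replace $E$ by $E\cap e^\perp$. Let $k$ be the number of replacements.
   - (b) Choose light scenarios $s_1,\dots,s_k$ and vectors $w_j\in E_{\rm old}\cap U_{s_j}^\perp$ with $u-\sum_jw_j\in E$.
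   - (c) For $j=1,\dots,k$, choose a unit vector $v\in E$ orthogonal to $U_{s_j}$, $e_1$, $x^*$, $w_j$ and all of $W$. Append $w_j-\eta^{-1}\langle w_j,x^*\rangle v$ to $W_{s_j}$, and then replace $x^*$ by $x^*+\eta v$.

**Lemma 2** Algorithm 1 can be carried out for $T=\lfloor d/40\rfloor$ rounds. At the end, $W$ has at most $d$ vectors, (1) is solvable, and

$$
y_1=\sum_{a\in W}\langle a,y\rangle\qquad\text{for all }y\in\bigcap_sU_s. \tag{2}
$$

*Proof.* A pin increases $\sum_s\dim\Pi_EU_s$ by at most one. A replacement in (a) decreases it by more than $N/4$. There are therefore at most $2T$ replacements in the whole game, and at most $2T$ vectors in $W$.

We show by induction that the steps are possible and that $u\in E$ after each move. After the previous move, each nonzero $e\in E_{\rm old}$ belonged to $\Pi_{E_{\rm old}}U_s$ for at most $N/4$ scenarios. The new pins affect at most $N/2$ scenarios. Hence $e\notin\Pi_{E_{\rm old}}U_s$ for at least $N/4$ scenarios, and one of them is light.

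Thus the spaces $\Pi_{E_{\rm old}}U_s$ with $s$ light have intersection $\{0\}$. Their orthogonal complements in $E_{\rm old}$, which are the spaces $E_{\rm old}\cap U_s^\perp$, span $E_{\rm old}$. The quotient $E_{\rm old}/E$ has dimension $k$, so $k$ vectors from these complements suffice in (b).

In (c), the vector $v$ must satisfy at most $2T+4T+3+2T<d$ homogeneous linear conditions, so it exists. Each appended vector is orthogonal to $U_{s_j}$ and differs from $w_j$ by an element of $E$. Hence $u\in E$ after the move.

The appended vector is also orthogonal to $x^*+\eta v$, and the update of $x^*$ preserves the earlier equations in (1). Moreover, $\|x^*\|^2\le\eta^2(1+2T)\le1/16$.

Finally, let $y$ belong to every $U_s$. The stopping condition of (a) forces $\Pi_Ey=0$. Hence $\langle u,y\rangle=0$, which is (2). □

Nearly dependent pins can force Algorithm 1 to use very long vectors. The second strategy avoids this by replacing dimensions with determinants. Put

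$$
\tau=d^{-4},\qquad m=\lceil45\ln d\rceil,\qquad T=\Big\lfloor\frac{d}{300\ln d}\Big\rfloor\ge8 .
$$

Let $P_s$ be the orthogonal projector onto $U_s$. Define the following operators on the current subspace $E$:

$$
M_s=I+\tau^{-2}\,\Pi_EP_s\Pi_E,\qquad R_s=M_s^{-1},\qquad \bar R=\frac1N\sum_sR_s .
$$

They are recomputed whenever $E$ or $U_s$ changes. We have $0\prec R_s\preceq I$, and

$$
\|P_sw\|^2\le\tau^2\langle w,M_sw\rangle\qquad(w\in E). \tag{3}
$$

**ADVERSARY ALGORITHM 2**

1. Set $E=\mathbf R^d$ and $v_0=e_1$. Write $z_t=v_0+\dots+v_t$.
2. After the pins of round $t=1,\dots,T$:
   - (a) Set $u_0=v_{t-1}$. For $j=1,\dots,m$, choose a light scenario $s_j$ with $\langle u_{j-1},R_{s_j}u_{j-1}\rangle\ge\|u_{j-1}\|^2/8$, and set
   $$u_j=u_{j-1}-R_{s_j}u_{j-1},\qquad w_j=(I-P_{s_j})R_{s_j}u_{j-1}.$$
   - (b) While some unit vector $e\in E$ has $\langle e,\bar Re\rangle<3/4$, replace $E$ by $E\cap e^\perp$.
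   - (c) Choose a unit vector $v_t\in E$ orthogonal to $U_{s_1},\dots,U_{s_m}$, to $v_0,\dots,v_{t-1}$, and to all vectors $w_j$ from this and earlier rounds.
   - (d) For each $j$, append $a_j=w_j-\langle w_j,z_{t-1}\rangle v_t$ to $W_{s_j}$.

**Lemma 3** Algorithm 2 can be carried out for $T$ rounds. At the end, $W$ has at most $d$ vectors, each of norm at most $\sqrt d$, the system (1) is solvable, and

$$
\Big|y_1-\sum_{a\in W}\langle a,y\rangle\Big|\le2\max_s\operatorname{dist}(y,U_s)+d^{-3/2}\|y\|\qquad\text{for all }y\in\mathbf R^d. \tag{4}
$$

*Proof.* We first show that (a) is possible. Before the pins of round $t$, we have $v_{t-1}\in E$ and $\bar R\succeq\frac34I$. The pins change at most $N/2$ of the operators $R_s$, so afterwards $\bar R\succeq\frac14I$. Removing the scenarios that are not light leaves

$$
\frac1N\sum_{s\text{ light}}R_s\succeq\frac18I .
$$

Each $u_{j-1}$ lies in $E$, so a suitable $s_j$ exists.

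Next we count the replacements in (b), using the potential

$$
\Phi=\frac1N\sum_s\ln\det M_s .
$$

It starts at zero and is always nonnegative. A pin adds to $P_s$ a term $bb^{\mathsf T}$ with $\|b\|\le1$. This multiplies $\det M_s$ by

$$
1+\tau^{-2}\langle\Pi_Eb,R_s\Pi_Eb\rangle\le1+\tau^{-2}\le d^9 .
$$

All pins together therefore raise $\Phi$ by at most $\frac92T\ln d$.

Replacing $E$ by $E\cap e^\perp$ compresses each $M_s$ to that hyperplane. By the cofactor formula for the inverse, this multiplies $\det M_s$ by $\langle e,R_se\rangle$. By concavity of the logarithm, the change in $\Phi$ is

$$
\frac1N\sum_s\ln\langle e,R_se\rangle\le\ln\langle e,\bar Re\rangle<\ln\frac34 .
$$

There are thus at most $16T\ln d$ replacements in total. Since $m\le46\ln d$, the number of linear conditions in (c) is at most

$$
16T\ln d+4Tm+T+Tm\le247\,T\ln d<d .
$$

Hence $v_t$ exists.

Both $w_j$ and $v_t$ are orthogonal to $U_{s_j}$, so (d) is legal. There are $Tm\le d$ appended vectors. From $0\preceq R_s\preceq I$ we get $\|w_j\|\le\|u_{j-1}\|\le1$, and so $\|a_j\|^2\le1+t\le d$. The vectors $v_0,\dots,v_T$ are orthonormal, and a vector $w_j$ from round $t$ is orthogonal to $v_t,\dots,v_T$. Therefore

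$$
\langle a_j,z_T\rangle=\langle w_j,z_{t-1}\rangle-\langle w_j,z_{t-1}\rangle=0 .
$$

Since $\eta^2(T+1)\le1/16$, the point $x^*=\eta z_T$ solves (1).

It remains to prove (4). In (a), the inequality $(I-R_s)^2\preceq I-R_s$ gives $\|u_j\|^2\le\frac78\|u_{j-1}\|^2$. Hence $\|u_m\|\le d^{-3}$. By (3), $\|P_{s_j}R_{s_j}u_{j-1}\|\le\tau$. Consequently,

$$
\sum_jw_j=v_{t-1}-\xi,\qquad\text{where }\ \|\xi\|\le d^{-3}+m\tau\le2d^{-3}.
$$

Using $\langle v_{t-1},z_{t-1}\rangle=1$, we obtain

$$
\sum_ja_j=v_{t-1}-v_t-\xi+\langle\xi,z_{t-1}\rangle v_t .
$$

Summing over the rounds gives

$$
\Big\|e_1-\sum_{a\in W}a-v_T\Big\|\le2Td^{-3}(1+\sqrt T)\le\tfrac12d^{-3/2}. \tag{5}
$$

Now use the final subspace and operators to define the seminorms

$$
\|y\|_s=\langle\Pi_Ey,R_s\Pi_Ey\rangle^{1/2}\le\|y\| .
$$

For $p\in U_s$, put $w=R_s\Pi_Ep$. Then (3) gives

$$
\|p\|_s^2=\langle p,P_sw\rangle\le\tau\|p\|\,\|p\|_s ,
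$$

so $\|p\|_s\le\tau\|p\|$.

Fix $y\in\mathbf R^d$. Since $\bar R\succeq\frac34I$, some scenario has $\|y\|_s\ge\frac12\|\Pi_Ey\|$. Splitting $y$ into $y-P_sy$ and $P_sy$, and recalling that $v_T\in E$, we find

$$
|\langle v_T,y\rangle|\le\|\Pi_Ey\|\le2\operatorname{dist}(y,U_s)+2\tau\|y\| .
$$

Together with (5), this proves (4). □

## 4 COMPLEXITY BOUNDS

The lists $W_s$ define two families of recourse functions:

$$
L_s(x)=\mathbf 1_{\{s=1\}}|\eta-x_1|+\sum_{a\in W_s}|\langle a,x\rangle|, \tag{6}
$$

$$
q_s(x)=\mathbf 1_{\{s=1\}}(\eta-x_1)^2+d^2\sum_{a\in W_s}\langle a,x\rangle^2+\frac{\|x\|^2}{Nd^2}. \tag{7}
$$

The first is simple linear recourse: each mismatch in a linear balance equation is charged at unit price. The second is strictly convex and quadratic. Write $L=\sum_sL_s$ and $q=\sum_sq_s$.

**Theorem 1** For every deterministic method with budget $K\le Nd/200$, there are instances of each of the forms (6) and (7) on which

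$$
\operatorname{gap}(\hat x)>\tfrac12\operatorname{gap}(0)>0 .
$$

If $K\le Nd/(4800\ln d)$, the instances can be chosen with at most $d$ vectors $a$, each of norm at most $\sqrt d$. In the quadratic case, the Hessian of $\Psi$ then has condition number at most $2d^6$.

*Proof.* Apply Lemma 1, with Algorithm 1 for the first budget and Algorithm 2 for the second. In each case $K\le N(T-4)/4$. The output belongs to every $U_s$. The triangle inequality gives, for all $x$,

$$
L(x)\ge\eta-\Big|x_1-\sum_{a\in W}\langle a,x\rangle\Big| . \tag{8}
$$

By (2) or (4), it follows that

$$
L(\hat x)\ge\eta-d^{-3/2}\|\hat x\| . \tag{9}
$$

In the linear case, $L(0)=\eta$ and $\min_BL=0$ by (1). Inequality (9) gives $L(\hat x)\ge(1-1/d)\eta$, which proves the claim.

In the quadratic case, $q(0)=\eta^2$. Since $W$ has at most $d$ vectors, the Cauchy–Schwarz inequality and (1) give

$$
L(x)^2\le(1+1/d)\,q(x),\qquad 0\le\min_Bq\le\frac1{16d^2}=\frac{\eta^2}{16d}. \tag{10}
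$$

If $q(\hat x)\ge\eta^2$, the claim is immediate. Otherwise, the last term of (7) shows that $\|\hat x\|\le\sqrt d$. Then (9) and (10) yield

$$
q(\hat x)-\min_Bq\ge\eta^2\left(\frac{(1-d^{-1/2})^2}{1+1/d}-\frac1{16d}\right)>\frac{\eta^2}2 .
$$

Finally, under Algorithm 2 the eigenvalues of $\frac12\nabla^2q$ lie in $[d^{-2},\,d^{-2}+1+d^4]$. □

A quadratic is determined by its values and gradients at $d+1$ affinely independent points. Hence $N(d+1)$ solves always suffice for quadratic recourse, and the first bound is tight up to a constant. In the language of linear algebra, a deterministic solver can do little better than read every matrix.

**Corollary 1** Suppose a deterministic algorithm accesses positive definite $d\times d$ matrices $H_1,\dots,H_N$ only through products $H_sy$. Let $H=\sum_sH_s$ and $x^\circ=\eta H^{-1}e_1$. To guarantee $\|\hat x-x^\circ\|_H^2\le\frac12\|x^\circ\|_H^2$, it needs more than $Nd/200$ products. If $H$ is promised to have condition number at most $2d^6$, it needs more than $Nd/(4800\ln d)$ products.

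*Proof.* Take $H_s=\frac12\nabla^2q_s$, so that $q(x)-q(x^\circ)=\|x-x^\circ\|_H^2$. By (10) and the last term of (7), $x^\circ\in B$. Proceed as in Lemma 1, pinning each query and the output after scaling them into $B$. Appending a vector orthogonal to $U_s$ preserves all earlier products with $H_s$. The quadratic part of the preceding proof applies, since it did not use $\hat x\in B$. □

We now turn to general convex recourse. Let $D(N,d,\epsilon)$ be the least budget with which a deterministic method guarantees $\operatorname{gap}(\hat x)\le\epsilon$ whenever $f$ and all $\omega_s$ are convex and 1-Lipschitz on $B$.

**Theorem 2** There is an absolute constant $c>0$ such that, for $0<\epsilon\le(Nd)^{-40}$,

$$
\frac{c\,Nd\ln(1/\epsilon)}{\ln d\cdot\ln(Nd)}\ \le\ D(N,d,\epsilon)\ \le\ N\big\lceil3d\ln(4/\epsilon)\big\rceil .
$$

*Proof.* For the upper bound, use the center-of-gravity method. For a convex function whose values on a convex body vary by at most $V$, it reaches error $V(1-1/e)^{k/d}$ after $k$ value and subgradient evaluations (Bubeck 2015, Theorem 2.1). Here $V\le4$, and each evaluation is one sweep followed by aggregation of the cuts.

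For the lower bound, we repeat Algorithm 2 at smaller and smaller scales. Let $T$ be as in that algorithm, and put $\sigma=2^{-24}N^{-8}d^{-36}$. Let $\mathcal F$ be the class of convex 1-Lipschitz functions from $B$ to $[0,1]$. We claim that for every $j\ge0$ the adversary can play $jT$ rounds, using only functions in $\mathcal F$, so that at the end

$$
\Psi(y)\ge\min_{\|x\|\le1/2}\Psi(x)+\sigma^j\qquad\text{for every }y\text{ pinned for all scenarios.} \tag{11}
$$

For $j=0$ there are no pins, and the zero functions suffice. Assume the claim for $j$. We construct a strategy for $j+1$.

*The first $T$ rounds.* Play Algorithm 2 with the functions $F_s=q_s/(8d^4)$, and write $F=\sum_sF_s$. By Lemma 3, each $F_s$ is $\frac12$-Lipschitz on $B$ with values in $[0,\frac14]$, and $\nabla F$ is 1-Lipschitz. Define

$$
\kappa=\frac1{8Nd^6},\quad \rho=\frac\kappa{2d},\quad r=\frac\rho{Nd},\quad \lambda=\kappa r,\quad \alpha=\frac{\lambda r}4 .
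$$

Then $\sigma=\alpha\lambda/16$, and each $F_s(x)-\kappa\|x\|^2$ is convex. From now on, $F_s$ denotes the function obtained after round $T$. Call the pins of these rounds *old*.

Let $x^\circ$ minimize $F$ on $B$. By (10), $q(x^\circ)\le1/(16d^2)$. Hence $\|x^\circ\|\le\frac14$, $\nabla F(x^\circ)=0$ and $L(x^\circ)\le1/d$. Combining (8) with (4), we find a scenario $s^\circ$ with

$$
\operatorname{dist}(x^\circ,U_{s^\circ})\ge\tfrac12(\eta-2/d)\ge2/d . \tag{12}
$$

*A new center.* Take a segment of length $2\rho$ centered at $x^\circ$. There are at most $Nd/2$ old pins, and the balls of radius $r$ around them cover length at most $Ndr=\rho$. The segment therefore contains a point $x'$ at distance at least $r$ from every old pin.

Put $g=\nabla F(x')$, so that $\|g\|\le\rho$, and define

$$
\ell_s(x)=F_s(x')+\big\langle\nabla F_s(x')-\mathbf 1_{\{s=s^\circ\}}\,g,\ x-x'\big\rangle .
$$

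These affine functions have constant sum $F(x')$. Their slopes have norm at most $\frac12+\rho$, so

$$
F_s(x)-\ell_s(x)\le2\|x-x'\|\qquad(x\in B). \tag{13}
$$

For every old pin $y$ of scenario $s$, strong convexity gives

$$
F_s(y)-\ell_s(y)\ge\big(\kappa\|y-x'\|-\mathbf 1_{\{s=s^\circ\}}\,\rho\big)\|y-x'\|\ge\lambda\|y-x'\| . \tag{14}
$$

For $s\ne s^\circ$, the last step uses $\|y-x'\|\ge r$. For $s=s^\circ$, it uses $\|y-x'\|\ge1/d$, which follows from (12).

*The remaining $jT$ rounds.* Extend each $h\in\mathcal F$ to $\mathbf R^d$ by

$$
\tilde h(z)=\begin{cases}\max\{h(z),\,4\|z\|-2\},&\|z\|\le1,\\ 4\|z\|-2,&\|z\|>1.\end{cases}
$$

This function equals $4\|z\|-2$ whenever $\|z\|>\frac34$. It is therefore locally convex, and hence convex. It is also nonnegative and 4-Lipschitz, and it equals $h$ for $\|z\|\le\frac12$.

The adversary now runs an inner game using its strategy for $j$. When the inner functions are $h_s$, it plays

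$$
\omega_s=\max\{F_s,G_s\},\qquad G_s(x)=\ell_s(x)+\alpha+\sigma\,\tilde h_s\Big(\frac{x-x'}\alpha\Big).
$$

The initial inner functions are installed as part of its move in round $T$. A later pin $(s,y)$ is passed to the inner game as $(s,(y-x')/\alpha)$ if that point lies in $B$.

We check that these moves are legal. The function $G_s$ has Lipschitz constant at most $\frac12+\rho+\lambda/4\le1$. On $B$ it is at most $\frac14+2\rho+\alpha+\lambda/2\le1$. Thus $\omega_s\in\mathcal F$. An old pin $y$ of scenario $s$ has $\|y-x'\|\ge r>\alpha$, so

$$
G_s(y)-\ell_s(y)\le\alpha+\frac\lambda4\|y-x'\|\le\frac\lambda2\|y-x'\| .
$$

By (14), $\omega_s(y)=F_s(y)$ whatever $h_s$ is. Pins passed to the inner game are respected by the inner strategy. At all other pins, $G_s$ does not depend on $h_s$. Finally, $\omega_s\ge F_s$, and increasing $h_s$ cannot decrease $\omega_s$.

*The final gap.* Let $\bar h=\frac1N\sum_sh_s$, let $h^*=\min_{\|z\|\le1/2}\bar h(z)$, and put $C=F(x')/N+\alpha$. By (13), $\omega_s=G_s$ on the ball of radius $\alpha/2$ around $x'$. That ball lies in $\frac12B$, so

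$$
\min_{\|x\|\le1/2}\Psi(x)\le C+\sigma h^* .
$$

Let $y$ be pinned for all scenarios, and put $z=(y-x')/\alpha$. Since $\omega_s\ge G_s$,

$$
\Psi(y)\ge C+\frac\sigma N\sum_s\tilde h_s(z).
$$

If $\|z\|>1$, the average of the $\tilde h_s(z)$ exceeds $2\ge h^*+\sigma^j$. If $\|z\|\le1$, then $y$ is not an old pin of any scenario. Hence $z$ is pinned for every scenario of the inner game, and the average is at least $\bar h(z)\ge h^*+\sigma^j$. In both cases (11) holds for $j+1$. This proves the claim.

Now take

$$
j=\Big\lfloor\frac{\ln(1/\epsilon)}{40\ln(Nd)}\Big\rfloor\ge1 .
$$

Since $\sigma>(Nd)^{-40}$, we have $\sigma^j>\epsilon$. By Lemma 1 and (11), every deterministic method with budget at most $N(jT-4)/4$ fails on some instance. Since $T\ge8$, this gives $D(N,d,\epsilon)\ge NjT/8$, which is the stated bound. □

The last result shows that Theorem 1 depends on determinism.

**Proposition 1** Consider instances of the form (6) with at most $d$ vectors, each of norm at most $\sqrt d$. A randomized method finds a point with gap at most $\eta/(4N)$, with probability one, using $N+O(d^2\ln d)$ solves.

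*Proof.* Perform one sweep at a uniformly random point of $B$. With probability one, it identifies every $L_s$ that is not identically zero. There are at most $d+1$ of these, and their sum is $(1+d^{3/2})$-Lipschitz. The center-of-gravity method minimizes this sum to accuracy $\eta/4$ in $O(d\ln d)$ evaluations. □

The linear instances of Theorem 1 have $\operatorname{gap}(0)=\eta/N$. For $N\ge d^2\ln d$, randomization therefore saves a factor $\Omega(d/\ln d)$ on this family. Jambulapati et al. (2023) give far more general randomized reductions for sums of norms.

## 5 CONCLUSIONS

We have determined, up to logarithmic factors in $N$ and $d$, the worst-case work needed by deterministic black-box decomposition of two-stage convex programs at high accuracy. Full sweeps with one aggregated cut per sweep attain it. Storing separate cuts, skipping scenarios, using different trial points for different scenarios, and solving large groups of scenarios jointly cannot remove the product $Nd$.

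The lower bounds concern methods that use the scenarios only through calls, as the algorithms of Phan and Ghosh do. We have not shown that the hard recourse functions arise from AC networks, so methods that exploit network structure may do better. Two questions remain for deterministic methods: the exact logarithmic factors, and the complexity at accuracies much coarser than $1/N$, where the few scenarios carrying our chain no longer affect the expected cost enough to matter.

## REFERENCES

- Agarwal, A., and L. Bottou. 2015. "A lower bound for the optimization of finite sums". In *Proceedings of ICML*.
- Arjevani, Y., and O. Shamir. 2017. "Oracle complexity of second-order methods for finite-sum problems". In *Proceedings of ICML*.
- Birge, J. R., and F. V. Louveaux. 1988. "A multicut algorithm for two-stage stochastic linear programs". *European J. Oper. Res.* 34:384–392.
- Blanchot, X., F. Clautiaux, B. Detienne, A. Froger, and M. Ruiz. 2023. "The Benders by batch algorithm". *European J. Oper. Res.* 309:202–216.
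- Bubeck, S. 2015. "Convex optimization: Algorithms and complexity". *Found. Trends Mach. Learn.* 8:231–357.
- Crainic, T. G., M. Hewitt, F. Maggioni, and W. Rei. 2021. "Partial Benders decomposition: General methodology and application to stochastic network design". *Transportation Science* 55:414–435.
- Dong, S., H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. 2022. "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity". arXiv:2208.03811.
- Jambulapati, A., J. R. Lee, Y. P. Liu, and A. Sidford. 2023. "Sparsifying sums of norms". arXiv:2305.09049.
- Lavaei, J., and S. Low. 2010. "Convexification of optimal power flow problem". In *Proceedings of the 48th Allerton Conference*.
- Levin, A. Yu. 1965. "On an algorithm for the minimization of convex functions". *Soviet Math. Doklady* 6:286–290.
- Linderoth, J., and S. Wright. 2003. "Decomposition algorithms for stochastic programming on a computational grid". *Comput. Optim. Appl.* 24:207–250.
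- Nemirovski, A. S., and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Newman, D. J. 1965. "Location of the maximum on unimodal surfaces". *J. ACM* 12:395–398.
- Phan, D., and S. Ghosh. 2011. "A two-stage non-linear program for optimal electrical grid power balance under uncertainty". In *Proceedings of the Winter Simulation Conference*.
- Rockafellar, R. T., and R. J.-B. Wets. 1991. "Scenarios and policy aggregation in optimization under uncertainty". *Math. Oper. Res.* 16:119–147.
- Strohmer, T., and R. Vershynin. 2009. "A randomized Kaczmarz algorithm with exponential convergence". *J. Fourier Anal. Appl.* 15:262–278.
- Van Slyke, R. M., and R. Wets. 1969. "L-shaped linear programs with applications to optimal control and stochastic programming". *SIAM J. Appl. Math.* 17:638–663.
- Vempala, S. S., R. Wang, and D. P. Woodruff. 2020. "The communication complexity of optimization". In *Proceedings of SODA*.
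- Woodworth, B., and N. Srebro. 2016. "Tight complexity bounds for optimizing composite objectives". In *Advances in Neural Information Processing Systems 29*.
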